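# HOW MANY UNIT COEFFICIENTS CAN ITERATIVE HARD THRESHOLDING RECOVER?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Hard thresholding, iterated with a fixed threshold, recovers every sum of about $1/(2\mu)$ atoms from a dictionary of coherence $\mu$. In experiments it recovers typical sums of many more. We determine how many. For incoherent tight frames in dimension $d$, the iteration recovers most zero–one coefficient vectors up to sparsity of order $\sqrt{d/\mu}$, and this order is sharp. The Dirac–Fourier dictionary does better and reaches $d/\log d$, but changing only the phases of its atoms lowers this to $d^{3/4}$. Random signs restore the order $d/\log d$ in general. We prove that this logarithm cannot be removed, even at bounded redundancy and polynomially small coherence. The obstruction comes from the jump of the thresholding function.

## 1. INTRODUCTION

Iterative thresholding is among the simplest ways to look for a sparse representation in a redundant dictionary. One correlates the residual with the atoms, updates the coefficients, and discards the small ones. Herrity, Gilbert and Tropp [1] studied two such methods, GENERAL IT and BLOCK IT. They proved that GENERAL IT recovers any sum of $m$ atoms with coefficients equal to one under a cumulative coherence condition. For the Dirac–Fourier dictionary with $d=128$, the condition allows $m=6$. Their experiments succeeded up to $m\approx30$.

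Under their condition, the first step already finds the support. This suggests a question. *For a typical zero–one coefficient vector, how far can the later steps repair a wrong first step?*

Earlier work does not answer it. Coherence analyses of related iterations stop at $m=O(1/\mu)$ [2, 3]. Guarantees beyond that order use restricted isometry [4], which the Dirac–Fourier dictionary lacks. A single thresholding step succeeds on typical signals of nearly linear sparsity if the signs are random [5], or if the dictionary has very small average coherence [6]. Neither hypothesis holds in the experiment of [1], where the first step is typically wrong once $m\gg\sqrt d$. Basis Pursuit has average-case guarantees of nearly linear order [7], and of linear order for randomly subsampled unitary matrices [8], but these do not describe the trajectory of a discontinuous iteration.

We prove three pairs of results. In this summary, a frame is a tight frame with between $2d$ and $d^{O(1)}$ atoms and coherence at most a small multiple of $1/\log d$.

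- **Zero–one coefficients.** GENERAL IT succeeds in every frame when $m=o(\sqrt{d/\mu})$. For every coherence $\mu\ge C\sqrt{\log d/d}$, it diverges in some frame at $m=C\sqrt{d/\mu}$ (Theorems 3.3 and 3.5).
- **Random signs.** It succeeds in every frame up to order $d/\log d$. Beyond that order it diverges in a union of five orthonormal bases with $\mu\le d^{-1/6}$, simultaneously for all thresholds between the noise level and the coefficient size (Theorems 3.3 and 3.6).
- **Spikes and sines.** Both algorithms recover zero–one vectors up to order $d/\log d$. After the atoms are multiplied by suitable phases, both fail at $m=Cd^{3/4}$ (Theorems 4.1 and 4.2).

The positive result for random signs is a routine extension of [5, 7, 9], included for comparison. To our knowledge, the other five are new. Section 2 fixes the model, Section 3 treats general dictionaries, and Section 4 returns to the experiment of [1].

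## 2. PRELIMINARIES

A *dictionary* is a $d\times N$ complex matrix $\Phi$ with unit-norm columns. We put
$$G=I-\Phi^*\Phi,\qquad \mu=\max_{i,j}|G_{ij}|.$$
The matrix $G$ has zero diagonal, its columns have norm at most $\|\Phi\|$, and $\|G\|\le\|\Phi\|^2$. Unmarked norms are Euclidean or spectral. We write $1_X$ for the indicator of a set $X$ and $P_X$ for the coordinate projection onto it. The letters $C$ and $c_0$ denote large and small positive constants. They may depend on the threshold, except in Section 3.2.

### 2.1. Typical signals

The support $\Lambda$ contains each index independently with probability $\delta$. Set
$$P=P_\Lambda,\qquad m=\delta N,\qquad \kappa=\delta\|\Phi\|^2.$$
For a tight frame, $\kappa=m/d$. The signal is $s=\Phi\alpha$ with $\alpha=P\omega$, where the vector $\omega$ has unimodular entries and is independent of $\Lambda$. Zero–one coefficients correspond to $\omega=\mathbf 1$. Any fixed $\omega$ can be absorbed into the atoms without changing their coherence or cumulative coherence.

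### 2.2. Iterative thresholding (IT) algorithms

Let $H(y)=y$ if $|y|\ge\lambda$ and $H(y)=0$ otherwise, applied entrywise. In the notation of [1], $\lambda=\theta/2$.

**Algorithm 1 (GENERAL IT).** Start from $c^0=0$ and repeat
$$c^t=H\big(c^{t-1}+\Phi^*(s-\Phi c^{t-1})\big).$$

The error $e^t=c^t-\alpha$ satisfies
$$z^t=Ge^{t-1},\qquad e^t=H(\alpha+z^t)-\alpha. \tag{1}$$
An algorithm *recovers* $\alpha$ if $c^t\to\alpha$, and *diverges* if $\|c^t\|\to\infty$. Recovery of a nonzero $\alpha$ is impossible for $\lambda>1$.

**Algorithm 2 (BLOCK IT).** For two orthonormal bases $\Phi=[\Phi_1,\Phi_2]$, start from zero and alternate the half-steps
$$c_1\leftarrow H\big(\Phi_1^*(s-\Phi_2c_2)\big),\qquad c_2\leftarrow H\big(\Phi_2^*(s-\Phi_1c_1)\big).$$

On two bases, GENERAL IT performs these same two updates in parallel. As with the classical Jacobi and Gauss–Seidel methods, it therefore interleaves two runs of BLOCK IT, one for each order of the bases. It recovers $\alpha$ exactly when both runs do.

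### 2.3. Tools

Besides standard inequalities for independent sums, we use five published results.

**(T1)** [9] For $p=2\log N\ge2$,
$$(\mathbb E\|PGP\|^p)^{1/p}\le C(\mu\log N+\sqrt{\kappa\log N}+\kappa).$$

**(T2)** [10, Thm. 9] Let $F$ be the unitary Fourier matrix, and let $S,T$ be independent uniform sets of given sizes with $|S|+|T|\le c_0d$. For large $d$, $\|P_SFP_T\|^2\le1/2$ except with probability $\exp(-d^{1/4})$.

**(T3)** [11, Thm. 2] Let $Z$ be a function of independent variables, and let $Z_j$ be its value after the $j$th is resampled. Put $V=\sum_j\mathbb E'|Z-Z_j|^2$, where $\mathbb E'$ averages over the resampling. For $p\ge2$,
$$\|Z-\mathbb EZ\|_{L^p}\le C\sqrt p\,\|\sqrt V\|_{L^p}.$$

**(T4)** [12] Given $n$ linear forms in at most $n$ variables, with coefficients in $[-1,1]$, some vector of signs makes all of them at most $C\sqrt n$ in modulus.

**(T5)** [13] If $Q$ is a power of two and $1\le k\le Q$, there is a $Q\times Q$ matrix $W$ with entries in $\{0,\pm1\}$ and $WW^T=kI$.

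## 3. MAIN RESULTS

### 3.1. Recovery

Fix $\lambda\in(0,1)$, and put $\gamma=\min\{\lambda/32,(1-\lambda)/2\}$ and $L=1+\lambda/\gamma$. We will split the interference into a part that is small in every entry and a part that has small energy.

**Lemma 3.1.** *Suppose $\big||a|-\lambda\big|\ge2\gamma$ and $|\eta|\le\gamma$. Let $\iota=1$ if $|a|>\lambda$ and $\iota=0$ otherwise. For every $u\in\mathbb C$,*
$$|H(a+\eta+u)-\iota(a+\eta)|\le L|u|.$$
*The left side vanishes if $\iota=0$ and $|u|<\gamma$.*

*Proof.* If the decision to keep $a+\eta+u$ agrees with $\iota$, the left side equals $\iota|u|$. Otherwise $|u|\ge\gamma$, and the left side is at most $\lambda+|u|$. ■

The atoms that the algorithm selects by mistake depend on $\Lambda$. We therefore need a bound that survives an arbitrary enlargement of the support.

**Lemma 3.2.** *For each $\rho\in(0,1)$ there is $c_0>0$ with the following property. Suppose $\mu,\kappa\le c_0/\log N$. Let $\xi$ be independent of $\Lambda$, with independent centered entries of modulus at most $2$. With probability at least $1-C/N$,*
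$$\|P_{\Lambda\cup X}GP_{\Lambda\cup X}\|\le\rho\quad\text{for all }|X|\le\rho/(2\mu), \tag{2}$$
$$\|(GP)^t\xi\|_\infty\le\rho2^{-t}\quad\text{for all }t\ge1. \tag{3}$$

*Proof.* If $|X|\le1/\mu$, Gershgorin's theorem gives $\|\Phi P_X\|\le\sqrt2$, and so
$$\|GP_X\|\le3\|\Phi\|. \tag{4}$$
Each entry of $G(P-\delta I)G$ is a sum of independent centered terms bounded by $\mu^2$, with total variance at most $\mu^2\kappa$. By Bernstein's inequality, with probability $1-C/N$ all these entries are at most $C\sqrt{c_0}\,\mu$. Hence, for every $|X|\le1/\mu$,
$$\|PGP_X\|^2=\|P_XGPGP_X\|\le9\kappa+C\sqrt{c_0}\,\mu|X|. \tag{5}$$
By (T1) and Markov's inequality, $\|PGP\|\le C\sqrt{c_0}$ with probability $1-N^{-2}$. The norm in (2) is at most $\|PGP\|+2\|PGP_X\|+\mu|X|$, which proves (2).

Now take $|X|=1$ in (5). When $\|PGP\|\le1/4$, each row of $(GP)^t=GP(PGP)^{t-1}$ has squared norm at most $16^{1-t}C\sqrt{c_0}/\log N$. Given $\Lambda$, Hoeffding's inequality shows that a given entry violates (3) with probability at most $4N^{-3t}$. Sum over entries and over $t$. ■

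**Theorem 3.3.** *Fix $\lambda\in(0,1)$, and suppose $\mu,\kappa\le c_0/\log N$.*

*(a) For every fixed $\omega$,* GENERAL IT *recovers $\alpha$ with probability at least $1-C\kappa m\mu-C/N$. For a tight frame, this is*
$$1-C\,\frac{m^2\mu}{d}-\frac CN.$$

*(b) If the entries of $\omega$ are independent and centered, it recovers $\alpha$ with probability at least $1-C/N$.*

*In both cases the convergence is geometric.*

*Proof.* (a) Take $\rho=1/(2L)$ and $n=\lfloor\rho/(4\mu)\rfloor$, and assume (2). Call an error vector $e$ *good* if $\|e\|\le\gamma\sqrt n$ and $e$ has at most $n$ nonzero entries outside $\Lambda$.

Good errors contract, by an argument familiar from restricted isometry analyses [4]. If $e^{t-1}$ is good, the set $X=\{j\notin\Lambda:|z_j^t|\ge\gamma\}$ has fewer than $n$ elements. Otherwise, applying (2) with $n$ of them would give $\gamma\sqrt n\le\rho\|e^{t-1}\|$. By Lemma 3.1, $e^t$ is supported on $\Lambda\cup X$, and
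$$\|e^t\|\le L\|P_{\Lambda\cup X}z^t\|\le\tfrac12\|e^{t-1}\|.$$

It remains to show that $e^1$ is good. Write $z^1=\eta+u$, where
$$\eta=-G(P-\delta I)\omega,\qquad u=-\delta G\omega.$$
Bernstein's inequality gives $\|\eta\|_\infty\le\gamma$ with probability $1-C/N$. By (4),
$$\|P_Xu\|\le3\delta\|\Phi\|\sqrt N=3\sqrt{\kappa m}\quad\text{for }|X|\le n.$$
Since $G_{jj}=0$, the entry $z_j^1$ is independent of the event $j\in\Lambda$. Therefore
$$\mathbb E\|Pz^1\|^2=\delta\,\mathbb E\|z^1\|^2\le\delta(N\kappa+N\kappa^2)\le2\kappa m.$$
We may assume that $\kappa m\mu$ is small. By Markov's inequality, except with probability $C\kappa m\mu$,
$$L\big(\|Pz^1\|+3\sqrt{\kappa m}\big)<\gamma\sqrt n.$$
Then fewer than $n$ indices have $|u_j|\ge\gamma$. Apply Lemma 3.1 on $\Lambda$ with the splitting $0+z^1_j$, and off $\Lambda$ with the splitting $\eta_j+u_j$. It shows that $e^1$ is good.

(b) Apply (3) with $\xi=\omega$ and $\rho=\gamma$. By induction, every step keeps exactly $\Lambda$, and $e^t=-P(GP)^t\omega$. ■

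### 3.2. Sharpness

Both counterexamples use the following construction, which we call a *module*. Partition the coordinates of a real space into a *bulk* of size $n$ and *cells* $I_0,\dots,I_M$ of size $q\le n$, where $M\ge20\log n$. Let $p_b=q^{-1/2}1_{I_b}$, and let $B_2,\dots,B_5$ be orthogonal matrices that fix every $p_b$.

Let $u$ have entries $\pm n^{-1/2}$ on the bulk and zero elsewhere. Let $u'=\sum_b\beta_bp_b$ be the unit vector with $\beta_b=(0.9)^b\beta_0>0$. Then $\beta_0\ge0.4$ and $\sum_b\beta_b\le10$. Define
$$x=u'-u,\qquad R=I-xx^T,\qquad \Phi=[R,B_2,B_3,B_4,B_5].$$
The reflection $R$ exchanges $u$ and $u'$. It collects a faint bias from the bulk and delivers it to the cells at many different amplitudes.

Call a real number $a$ *admissible* if $1000\le|a|/(\lambda\sqrt q)\le n$. For such $a$, let $b$ be the first index with $|a|\beta_b\le0.9\lambda\sqrt q$. It exists by the choice of $M$, and
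$$0.8\lambda\le|a|\beta_b/\sqrt q\le0.9\lambda,\qquad \beta_b\le\beta_0/400.$$

**Lemma 3.4.** *Let the signal be real, and let $a$ be admissible, with $b$ as above. Suppose that at some step $t$:*

*(i) in each of the last four bases, the restriction of $\alpha+z^t$ to $I_b$ is within distance $\lambda\sqrt q/1000$ of $a\beta_bp_b$;*

*(ii) the entries of $e^{t-1}$ indexed by $I_0\cup I_b$, over all five bases, have norm at most $\lambda\sqrt q/1000$.*

*Then* GENERAL IT *diverges.*

*Proof.* The vector $v=p_b-(\beta_b/\beta_0)p_0$ is orthogonal to $x$. Hence $\Phi^*v=(v,v,v,v,v)$, and $G\Phi^*v=-4\Phi^*v$. Let $w^r=z^r-e^r$ be the part discarded at step $r$, so that $\|w^r\|_\infty<\lambda$. Put
$$A_r=\frac{\langle e^r,\Phi^*v\rangle}{\lambda\sqrt q},\qquad D_r=\frac{\langle w^r,\Phi^*v\rangle}{\lambda\sqrt q}.$$
Then $A_r=-4A_{r-1}-D_r$ and $|D_r|\le5.02$. Thus $|A_r|\to\infty$ once some $|A_r|$ exceeds $1.68>5.02/3$.

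By (i), in each of four bases, all but $q/2500$ entries on $I_b$ have the sign of $a$ and modulus in $[0.75\lambda,0.95\lambda]$. These entries are discarded. Allowing the first basis and the cell $I_0$ to act against them, we get
$$|D_t|\ge4(0.749)-1-5/400>1.98.$$
By (ii), $|A_{t-1}|\le0.003$. Hence $|A_t|>1.9$. ■

For zero–one coefficients, the mean of the signal supplies the bias.

**Theorem 3.5.** *Let $d$ be large and $C\sqrt{\log d/d}\le\mu_0\le1$. There is a union of five orthonormal bases of $\mathbb R^d$, with coherence at most $\mu_0$, that has the following property. If $\omega=\mathbf 1$, $0<\lambda\le1$ and $m\ge C\sqrt{d/\mu_0}$, then* GENERAL IT *diverges with probability at least $1-C\delta/\lambda^2$.*

*Proof.* Use one module with $q=\lceil4/\mu_0\rceil$, $M=\lceil20\log d\rceil$, and $u$ positive on the bulk. Then $n\ge d/2$. Choose the $B_j$ independently and uniformly among the orthogonal matrices that fix $u$ and all $p_b$. By concentration on the sphere, some choice makes all entries of $B_j$ and of $B_i^TB_j$, $i\ne j$, at most $1/q+C\sqrt{\log d/d}$ in modulus. Since $RB_j=B_j-xx^T$, the coherence is at most $\mu_0$.

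We check Lemma 3.4 at $t=1$, where $\alpha+z^1=\Phi^*s$. The vector $\mathbb Es=\delta(5\cdot\mathbf 1-\langle x,\mathbf 1\rangle x)$ is fixed by every $B_j$. On $I_b$ it equals $5\delta1_{I_b}+a\beta_bp_b$, where
$$a=\delta\Big(\sqrt n-\sqrt q\sum_b\beta_b\Big)\in[\delta\sqrt n/2,\ \delta\sqrt n].$$
We may assume $\delta\le\lambda^2$. The hypothesis on $m=5\delta d$ then makes $a$ admissible. Each entry of $\Phi^*s$ has variance at most $5\delta$, and $e^0=-\alpha$. So the squared norms in (i) and (ii) have expectation at most $30\delta q$. Markov's inequality finishes the proof. ■

Random signs remove the mean, but the jump of $H$ can create a new bias. We arrange for many correlations to lie almost exactly at $\pm\lambda$. A tiny common shift then keeps those of one sign and discards those of the other.

**Theorem 3.6.** *For infinitely many $d$ and every $\delta\in[100/\log d,\ 1/2]$, there is a union of five orthonormal bases of $\mathbb R^d$, with $\mu\le d^{-1/6}$, that has the following property. If $\omega$ consists of independent uniform signs, then with probability $1-o(1)$,* GENERAL IT *diverges for all $\lambda\in[C\sqrt\delta,1]$ simultaneously.*

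*Proof.* **The dictionary.** Let $Q$ be a large power of two, and set
$$q=\lceil Q^{0.85}\rceil,\quad n=Q\lceil Q^{0.95}\rceil,\quad M=\lceil20\log n\rceil,\quad\varepsilon=Q^{-0.98}.$$
Take the direct sum of one module for each integer $k\in(Q-Q^{0.55},Q]$. Then $d\sim Q^{2.5}$, and the algorithm runs separately in each module.

In module $k$, each $B_j$ is block diagonal. On every cell it is a uniformly random orthogonal matrix fixing the constant vector. On the bulk it consists of $n/Q$ copies of $k^{-1/2}\Delta_jW$, where $W$ comes from (T5) and $\Delta_j$ is a random diagonal sign matrix.

By concentration on the sphere and Hoeffding's inequality, we can fix these choices so that $B_j$ and $B_i^TB_j$, $i\ne j$, have entries of size $O(\sqrt{\log q/q})$. The entries of $RB_j-B_j$ are at most $\sqrt{2/q}$. Thus $\mu\le d^{-1/6}$.

On the bulk put $u_i=\sigma_i/\sqrt n$, with independent uniform signs $\sigma_i$. We prove the claim with these signs random. Fubini's theorem then lets us fix them.

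**Four likely events.** In a module, write $\alpha=(\alpha_1,\dots,\alpha_5)$ and
$$s'=\sum_{j\ge2}B_j\alpha_j,\qquad Z=\alpha_1+s',\qquad U=\langle x,s'\rangle.$$
With probability $1-o(1)$, the following statements hold across all modules.

*(E1) Each cell carries at most $10\delta q$ nonzero coefficients. The numbers $U$, $\langle x,\alpha_1\rangle$, $\langle u,\alpha_1\rangle$ and all $Z_i$ have modulus at most $\log Q$.*

This follows from the Chernoff and Hoeffding inequalities.

*(E2) Among any $\lceil Q^{0.01}\rceil$ consecutive modules, one has $|U|\ge\sqrt\delta$.*

Given the $\sigma_i$, the variable $U$ is a sum of independent centered terms of size $o(\sqrt\delta)$, with total variance $8\delta$. The Berry–Esseen theorem gives $\mathbb P(|U|\ge\sqrt\delta)\ge1/2$, and the modules are independent.

*(E3) For each integer $0\le\ell\le\sqrt Q$, at least $nQ^{-0.53}$ bulk coordinates have $Z_i=\ell/\sqrt k$.*

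Indeed, $\sqrt k\,s_i'$ is a sum of $Y$ uniform signs, where $Y$ is binomial with parameters $4k$ and $\delta$. With probability at least $1/3$, we have $Y\ge2\delta k$ and $Y\equiv\ell\pmod2$. For such $Y$, the standard entropy bound gives
$$2^{-Y}\binom{Y}{(Y+\ell)/2}\ge\frac{e^{-\ell^2/Y}}{\sqrt{2Y}}\ge\frac{e^{-1/\delta}}{\sqrt{8Q}}.$$
Also $e^{-1/\delta}\ge d^{-0.01}$, and independently $\alpha_{1,i}=0$ with probability at least $1/2$. So $\mathbb P(Z_i=\ell/\sqrt k)\ge2Q^{-0.53}$. The $n/Q$ bulk blocks are independent. Chernoff's inequality, applied to the fraction of such coordinates in each block, bounds the failure probability for each $k,\ell$ by $\exp(-Q^{0.42}/4)$.

*(E4) For every $\lambda>0$,*
$$\Big|\sum_{i\in\mathrm{bulk}}\sigma_i\big[H(Z_i+\varepsilon)+H(Z_i-\varepsilon)\big]\Big|\le\sqrt n\log^2Q.$$

The vector $Z$ does not depend on the $\sigma_i$. As $\lambda$ varies, the brackets form at most $2n+1$ different vectors. Their entries are at most $3\log Q$ when $\|Z\|_\infty\le\log Q$. Apply Hoeffding's inequality to each vector.

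**The first step.** Assume (E1)–(E4), and let $\lambda\in[C\sqrt\delta,1]$. The range of $\lambda\sqrt k$ has length at least $\lambda Q^{0.05}/3$, which tends to infinity. Choose an integer $\ell$ nearest its midpoint. As $k$ varies, $\ell/\sqrt k$ crosses $\lambda$ in steps of at most $1/Q$. Hence at least $Q^{0.02}$ consecutive modules satisfy $|\ell/\sqrt k-\lambda|<\varepsilon$. By (E2), one of them has $|U|/\sqrt n\ge\varepsilon$. We work in this module.

The first step thresholds $Z-Ux$ in the first basis and $B_j^T(Z-\langle x,\alpha_1\rangle x)$ in the others. Suppose $U>0$. Since $H$ is odd and nondecreasing on $\mathbb R$,
$$\sqrt n\,\langle u,c_1^1\rangle=\sum_iH(\sigma_iZ_i+U/\sqrt n)\ge\sum_iH(\sigma_iZ_i+\varepsilon),$$
where the sums run over the bulk. The $i$th term on the right equals
$$\tfrac12\big[H(Z_i+\varepsilon)-H(Z_i-\varepsilon)\big]+\tfrac12\sigma_i\big[H(Z_i+\varepsilon)+H(Z_i-\varepsilon)\big].$$
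The first bracket is nonnegative, and it is at least $\lambda$ when $Z_i=\ell/\sqrt k$. By (E3) and (E4),
$$|\langle u,c_1^1\rangle|\ge\tfrac12\lambda\sqrt n\,Q^{-0.53}-\log^2Q\ge\lambda Q^{0.44}. \tag{6}$$
The case $U<0$ is symmetric.

**The second step.** By (E1), $c^1$ and $e^1$ have norm $O(\sqrt{\delta q})$ on each cell. Put $a=\langle x,e_1^1\rangle$. Then $a=-\langle u,c_1^1\rangle+O(\sqrt q)$ and $|a|=O(\sqrt n)$. Since $\sqrt q\sim Q^{0.425}$, (6) shows that $a$ is admissible.

With $B_1=I$, the second step thresholds, in basis $j\ge2$, the vector
$$\alpha_j-\sum_{i\ne j}B_j^TB_ie_i^1+aB_j^Tx.$$
On $I_b$ this is $a\beta_bp_b$ plus a vector of norm $O(\sqrt{\delta q})$. As $\lambda\ge C\sqrt\delta$, Lemma 3.4 applies with $t=2$. ■

The jump is essential to (6). Under a Lipschitz rule, the shift $U/\sqrt n$ would change $\langle u,c_1^1\rangle$ by only $O(|U|)=O(\log Q)$.

## 4. THE DIRAC–FOURIER EXPERIMENT

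We now analyze the zero–one experiment of [1] in large dimension. Let $\Phi=[I,F]$, where $F_{jl}=d^{-1/2}e^{2\pi\mathrm ijl/d}$ for $j,l\in\mathbb Z_d$. Then
$$G=-\begin{bmatrix}0&F\\F^*&0\end{bmatrix},\qquad\|G\|=1,\qquad\mu=d^{-1/2}.$$
Let $S$ and $T$ be the sets of spikes and sines in $\Lambda$.

In this section, $t$ counts half-steps of BLOCK IT. A vector with superscript $t$ lives on the spikes for odd $t$ and on the sines for even $t$, and is padded with zeros. Equation (1) holds on the current block, with $e^0=-P_T\omega$.

For $\omega=\mathbf 1$, the first half-step gives the spike at the origin an error of $|T|/\sqrt d$. We show that this is the only atom that can be misclassified.

**Theorem 4.1.** *Fix $\lambda\in(0,1)$. If $\omega=\mathbf 1$ and $m\le c_0d/\log d$, then* BLOCK IT *and* GENERAL IT *recover $\alpha$ with probability at least $1-C/d$.*

*Proof.* Exchanging the bases replaces $F$ by $F^*$, so it suffices to treat BLOCK IT. We may assume that $d$ is large. Let $o$ be the spike at the origin, and put $\tilde P=P_{\Lambda\cup\{o\}}$ and $\sigma^2=3c_0/\log d$.

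Let $\mathcal E$ be the event that $|S|,|T|\le2c_0d/\log d$ and $\|PGP\|^2\le1/2$. By (T2) and Chernoff's inequality, $\mathbb P(\mathcal E^c)\le2\exp(-d^{1/4})$. On $\mathcal E$ we have $\|\tilde PG\tilde P\|\le3/4$, and for $r\ge1$,
$$\text{the rows of }(G\tilde P)^r\text{ and }(G\tilde P)^rG\text{ have norm at most }\sigma(3/4)^{r-1}. \tag{7}$$

**A linear trajectory.** Let $x^0=-\mathbf 1$ on the sines, and define
$$x^t=(G\tilde P)^tx^0,\qquad M_t=\max_{j\ne o}|x_j^t|.$$
We claim that $M_t\le\gamma$ for all $t\ge1$, with probability $1-C/d$.

Translating $T$ preserves the law of $\Lambda$. It modulates $x^t$ for odd $t$ and translates $x^t$ for even $t$. So for odd $t$, $\mathbb Ex^t$ vanishes away from $o$. For even $t\ge2$ it is constant on the sines, with modulus at most
$$\mathbb E\|x^t\|/\sqrt d\le\sigma(3/4)^{t-1}+\mathbb P(\mathcal E^c).$$

To bound the fluctuations, let $x^{t,j}$ be the trajectory obtained by reversing the membership of $j\ne o$ in $\Lambda$. Telescoping gives
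$$x_i^{t,j}-x_i^t=\pm\sum_{r<t}\big[(G\tilde P)^{t-1-r}G\big]_{ij}\,x_j^{r,j}. \tag{8}$$
Define
$$M_r'=\max_{j\ne o}|x_j^{r,j}|,\qquad W_t=2\sigma1_{\mathcal E}\sum_{r<t}(3/4)^{t-r}M_r'.$$
Here $M'_0=1$. Taking $i=j$ in (8), and using (7) and $G_{jj}=0$, we obtain $M_t'\le M_t+W_t$ on $\mathcal E$.

Resampling reverses the membership of $j$ with probability $\pi_j\le\min\{1,1_\Lambda(j)+\delta\}$. On $\mathcal E$ we have $\sum_j\pi_j|G_{ij}|^2\le\sigma^2$. By (7), (8) and Minkowski's inequality, the quantity $V$ that (T3) associates with $x_i^t$ satisfies $\sqrt V\le W_t$ on $\mathcal E$. Off $\mathcal E$ we use $\sqrt V\le3d$.

Let $p=\log d$ and $t_0=\lceil10\log d\rceil$, and put
$$\Xi=\sum_{t=1}^{t_0}\|M_t\|_{L^p},\qquad\Xi'=\sum_{t=1}^{t_0}\|W_t\|_{L^p}.$$
The definition of $W_t$ gives $\Xi'\le6\sigma(1+\Xi+\Xi')$, and hence $\Xi'\le12\sigma(1+\Xi)$. Apply (T3) to each coordinate. Since $d^{1/p}=e$, the bounds on the means yield
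$$\Xi\le C\sigma+C\sigma\sqrt p\,(1+\Xi)+o(1).$$
As $\sigma\sqrt p=\sqrt{3c_0}$, a small $c_0$ forces $\Xi\le\gamma/e$. By Markov's inequality, $\sum_{t=1}^{t_0}M_t\le\gamma$ with probability at least $1-1/d$. For $t>t_0$ we have $\|x^t\|\le(3/4)^{t-1}\sqrt d\le\gamma$ on $\mathcal E$. This proves the claim.

**The true trajectory.** Assume $\mathcal E$ and the claim. Suppose that $|z_j^r|<2\gamma$ for all $j\ne o$ and $1\le r<t$. Then those half-steps classify every atom other than $o$ correctly. Thus $e^r=\tilde Pz^r-w_r1_{\{o\}}$ with $|w_r|<\lambda$, and
$$z^t=x^t-\sum_{1\le r<t}w_r(G\tilde P)^{t-r}1_{\{o\}}.$$
By (7), $|z_j^t|\le\gamma+4\sigma<2\gamma$ for $j\ne o$, so the supposition holds for all $t$. At the origin, Lemma 3.1 gives $|e_o^t|\le L|z_o^t|\le L\sigma\|e^{t-1}\|$. Therefore $\|e^t\|\le(3/4+L\sigma)\|e^{t-1}\|$, and the error tends to zero. ■

Theorem 3.3 guarantees recovery for every $\omega$ when $m=o(d^{3/4})$. This order is already sharp for spikes and sines. Suitable phases steer the iteration onto a wrong exact representation, which differs from $\alpha$ by the Dirac comb relation of [14].

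**Theorem 4.2.** *Fix $\lambda\in(0,1)$. Let $d=k^2$ with $4\mid k$, and let $A$ be the set of multiples of $k$ in $\mathbb Z_d$. If $Cd^{3/4}\le m\le c_0d/\log d$, there is a fixed $\omega$ such that, with probability $1-o(1)$,* BLOCK IT *converges to*
$$\alpha+a_*(1_A,-1_A)\quad\text{with }|a_*|>\lambda.$$
*In particular, neither algorithm recovers $\alpha$.*

*Proof.* **A deterministic trajectory.** Let $D=\{j:j\equiv2k\pmod{4k}\}\subset A$. Let $\chi(j)=(-1)^{4j/k}$ on the $4k$ multiples of $k/4$, and $\chi(j)=0$ elsewhere. Summing geometric series gives $F1_A=1_A$ and $F1_D=\chi/4$. Define
$$f=\lambda\big(\tfrac32 1_A-\tfrac94 1_D\big),\qquad\tau=Ff=\lambda\big(\tfrac32 1_A-\tfrac9{16}\chi\big).$$

There is a set $E\subset\operatorname{supp}\chi$ such that the entrywise product $g=\tau\cdot(32\cdot1_E-1)$ satisfies
$$\|b\|_\infty\le Ck^{-1/2},\qquad\text{where }b=F^*g. \tag{9}$$
To see this, note that the map $y\mapsto kF^*(\tau\cdot y)$ consists of at most $8k$ distinct real forms, with coefficients in $[-1,1]$. Start from $E_0=\operatorname{supp}\chi$. By (T4), choose $E_{i+1}\subset E_i$ so that all these forms are $O(\sqrt k)$ at $2\cdot1_{E_{i+1}}-1_{E_i}$. Summing with weights $2^i$ proves (9) for $E=E_5$.

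Put $\beta=31/32$ and $a=9\beta\lambda/8$, and define
$$\zeta^1=g,\qquad\zeta^2=-\beta f,\qquad\zeta^3=\tfrac32\beta\lambda(1_A-\chi/4),\qquad\zeta^t=(-1)^{t-1}a1_A\quad(t\ge4).$$
The nonzero moduli of their entries, in units of $\lambda$, are as follows.

| $t$ | discarded by $H$ | kept by $H$ | kept set $K_t$ |
|---|---|---|---|
| $1$ | $9/16,\ 15/16$ | more than $17$ | $E$ |
| $2$ | $93/128$ | $93/64$ | $A\setminus D$ |
| $3$ | $93/256$ | $279/256$ | $A$ |
| $\ge4$ | none | $279/256$ | $A$ |

Every modulus differs from $\lambda$ by at least $\lambda/16\ge2\gamma$. Since $H(g)=\beta(g+\tau)$, we have
$$GH(\zeta^1)=\zeta^2-\beta b,\qquad GH(\zeta^t)=\zeta^{t+1}\quad(t\ge2). \tag{10}$$

**The phases.** Set $\omega_j=\mathrm i$ on all spikes and on the sines in $A$. On the other sines, choose independent unimodular $\omega_j$ with mean $b_j/\delta$. This is possible by (9), because $\delta\ge Cd^{-1/4}$. We prove the claim for this random $\omega$, and Fubini's theorem then supplies a fixed one.

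Each $\zeta^t$ is real, and $\omega_j=\mathrm i$ on its support. Hence $|\alpha_j+\zeta_j^t|\ge1$ on $\Lambda$. Lemma 3.1 thus applies at each point $\alpha_j+\zeta_j^t$, with $\iota=1$ exactly on $\Lambda\cup K_t$.

**The noise.** Put $\rho=1/(6L)$ and $n=\lfloor\rho^2k/4\rfloor$. Choose $\varepsilon\le\rho$ small in terms of $\lambda$, and then $c_0$ small in terms of $\varepsilon$. Constants $C$ below do not depend on $\varepsilon$. On the sines let $y=\mathbb E\omega$ and $\xi=\omega-y$. Define
$$\nu^1=F(P_T-\delta I)y,\qquad\nu^2=-F^*P_S\nu^1-\beta b,\qquad\nu^t=0\quad(t\ge3),$$
and $\eta^t=\nu^t-(GP)^t\xi$. With probability $1-o(1)$, the bound (2) holds, together with the following three statements.

*(N1) $\|\eta^t\|_\infty\le\varepsilon2^{-t}$ for all $t\ge1$.*

For the terms in $\xi$, use Lemma 3.2 with $\varepsilon/2$ in place of $\rho$. For $\nu^1$, use Bernstein's inequality. For $\nu^2$, use it again, conditionally on $T$, after writing
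$$\nu^2=-F^*(P_S-\delta I)\nu^1-\delta(P_T-\delta I)y-\beta b.$$

*(N2) $\|P\nu^2\|\le\varepsilon\sqrt k$.*

When $|T|\le2\delta d$, (9) gives $\|\nu^1\|^2\le Ck/\delta$. Given such a $T$ with $\|\nu^1\|_\infty\le1$, the mean and variance of $\|P_S\nu^1\|^2$ are at most $Ck$. By Chebyshev's inequality, with probability $1-o(1)$,
$$\|P\nu^2\|\le C\big(\|PGP\|+\sqrt\delta\big)\sqrt k.$$
Now apply (T1).

*(N3) Each residue class modulo $k$ contains at most $\varepsilon^2k/4$ points of $S$, and likewise of $T$.*

This is Hoeffding's inequality, since $\delta\to0$.

**The first three half-steps.** For $t\le3$, write
$$z^t=\zeta^t+\eta^t+u^t,\qquad e^t=H(\zeta^t)+P\eta^t+h^t.$$
The definitions and (10) give
$$u^1=F(\delta y-b),\qquad u^2=Gh^1,\qquad u^3=G(h^2+P\nu^2).$$
The vector $\delta y-b$ is supported on $A$, so $\|u^1\|\le2\delta\sqrt k$. The support of $\chi$ consists of four residue classes modulo $k$. By Lemma 3.1, (N1) and (N3),
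$$\|h^t\|\le L\|u^t\|+\|P_{\Lambda\setminus K_t}\zeta^t\|+\|P_{K_t}\eta^t\|\le L\|u^t\|+2\varepsilon\sqrt k.$$
With (N2), this gives $\|u^3\|,\|h^3\|\le C\varepsilon\sqrt k$. Outside $\Lambda\cup A$, the vector $h^3$ can be nonzero only where $|u_j^3|\ge\gamma$. For small $\varepsilon$ there are at most $n$ such indices.

**The comb persists.** Regard $A$ as a set of indices in both blocks. Let $G^\circ$ be $G$ with the entries joining the two copies of $A$ set to zero. Those entries all equal $-1/k$.

Two columns of $P_AF$ are equal if their indices agree modulo $k$, and orthogonal otherwise. So $\|P_AFP_Y\|^2$ is $1/k$ times the largest number of points of $Y$ in one residue class. The same holds for $F^*$. Together with (2) and (N3), this gives
$$\|P_{\Lambda\cup A\cup X}\,G^\circ P_{\Lambda\cup A\cup X}\|\le3\rho\quad\text{for }|X|\le2n. \tag{11}$$

We show by induction on $t\ge3$ that
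$$e^t=(-1)^{t-1}a_t1_A+P\eta^t+h^t,\qquad\|h^t\|\le C_1\varepsilon(3/4)^t\sqrt k,$$
where $h^t$ has at most $n$ nonzero entries outside $\Lambda\cup A$. This holds at $t=3$, with $a_3=a$ and a constant $C_1\ge2$. Given the statement up to $t$, we have
$$z^{t+1}=(-1)^ta_{t+1}1_A+\eta^{t+1}+G^\circ h^t,\qquad|a_{t+1}-a_t|\le\|h^t\|/\sqrt k.$$
Summing the increments gives $|a_{t+1}-a|+\|\eta^{t+1}\|_\infty\le(4C_1+1)\varepsilon\le\gamma$.

By (11), fewer than $n$ entries of $G^\circ h^t$ outside $\Lambda\cup A$ reach modulus $\gamma$. Otherwise $\gamma\sqrt n\le3\rho\|h^t\|$, which is false for small $\varepsilon$. Lemma 3.1, with $u=G^\circ h^t$, now gives the required form of $e^{t+1}$, and
$$\|h^{t+1}\|\le3\rho L\|h^t\|+\|P_A\eta^{t+1}\|\le\tfrac12\|h^t\|+\varepsilon2^{-t-1}\sqrt k.$$
This closes the induction. Thus $h^t$ and $\eta^t$ tend to zero, and $a_t$ converges to some $a_*$ with $|a_*|\ge a-\gamma>\lambda$. ■

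## 5. CONCLUSION

For typical zero–one signals in incoherent tight frames, GENERAL IT has a guarantee of order $\sqrt{d/\mu}$, and no better guarantee holds in general. This order is the geometric mean of the classical bound $1/\mu$ and the dimension. The stronger performance of the Dirac–Fourier dictionary depends on the phases of its atoms, which cumulative coherence does not record. With random signs the general guarantee has order $d/\log d$, and for hard thresholding the logarithm is necessary.

The results are asymptotic, and their constants do not certify the value $m\approx30$ at $d=128$. The counterexamples do not cover thresholds below the noise level $C\sqrt\delta$. Theorem 3.6 also uses five bases and coherence well above $d^{-1/2}$. Whether a fixed hard threshold can recover a linear number of random spikes and sines remains open.
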